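\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Q}{\widehat{\mathcal Q}}
\newcommand{\Eh}{\widehat{\mathcal E}}

\begin{document}

\title{A Short Proof of Strong Consistency for E-Divisive Change Point Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The E-Divisive method of Matteson and James locates changes in the distribution of independent multivariate observations by maximizing an energy statistic. Their main theorem asserts that the estimated location is strongly consistent when the observations have a finite absolute moment of order $\alpha\in(0,2)$. We give a short, self-contained proof. An exact identity reduces the statistic to a single function of a block of observations, Doob's inequality controls that function, and a quadratic polynomial places the limiting maximizers at change points. The argument is the same for any number of changes. It needs no growing minimum cluster size and no relation between samples of different lengths. We then treat the search with a variable right endpoint, for which the limit set must be corrected, and show that hierarchical estimation recovers every change point.
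\end{abstract}

\noindent{\bf KEY WORDS:} Binary segmentation; Energy distance; Hilbert space embedding; Martingales; $U$-statistics.

\medskip\noindent{\bf Short title: Consistency of E-Divisive}

\section{Introduction}\label{intro}

A change point is a time at which the distribution of a sequence of observations shifts. In genetics, finance and other fields the observations are often multivariate, and little is known about the form of the shift. The E-Divisive method of \citet{MJ} was designed for such data. It splits the sequence where the energy statistic of \citet{SR} is largest, and then repeats the search within the resulting clusters. The main theorem of \citet[Theorem 8; we use the arXiv numbering]{MJ} states that the rescaled estimate almost surely approaches the set of maximizers of a population criterion. These maximizers are true change points.

The original argument has several stages. It computes limits of within-sample and between-sample distances for mixtures, settles the case of one change, reduces the general case to two changes, and studies the convexity of the resulting criterion. It also applies the strong law for $U$-statistics uniformly to blocks that vary with the sample size, a step that can fail near the ends of the sequence (see Section \ref{main}). We replace these stages by three short lemmas, and use no limit theorem for $U$-statistics.

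Later consistency results concern other estimators or require stronger assumptions; \citet{Song} surveys the field. For example, \citet{GA} analyze kernel least squares, and \citet{RZ} study binary segmentation for the mean of functional data. Closest to our setting, \citet{BHT} approximate weighted energy statistics by squared cumulative sums in a Hilbert space. They obtain consistency in probability for dependent data, with different weights and more than four moments in that space. \citet{Rat} obtains consistency in probability for a single change, with second moments and a fixed trimming fraction. We know of no later proof of the almost sure theorem under its original moment condition, which is the only moment condition used here.

Several of our ingredients are classical. The embedding of $|x-y|^\alpha$ in a Hilbert space is due to \citet{Sch}. It was used for energy statistics by \citet{Lyons} and \citet{Sej}, and related to E-Divisive by \citet{Cel}. The fact that centering an integrable distance makes it square integrable also appears in \citet{Lyons}. Our identity is a $U$-statistic analogue of the analysis of variance decomposition in \citet{RS}, and the martingale decomposition is that of \citet{Hoef}. That population cumulative sums peak at change points is the principle behind binary segmentation \citep{Vos,Ven}. Our contribution is to combine these ideas so that one second moment bound covers all split points at once and is summable over the sample size.

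Section \ref{method} defines the estimator and derives the identity. Section \ref{consistency} proves the theorem. Section \ref{variable}, which is not needed for that proof, treats the variable endpoint and hierarchical estimation. Section \ref{conclusion} concludes.

\section{Methodology}\label{method}

Fix $\alpha\in(0,2)$, and let $Z_1,\dots,Z_T\in\mathbb R^d$ be the observations. A \emph{block} is a set of consecutive indices $I=(a,b]=\{a+1,\dots,b\}\subset(0,T]$, and $|I|$ is its size. Sums over $i\ne j$ run over ordered pairs.

\subsection{Measuring Differences in a Hilbert Space}

The integral $\int_{\mathbb R^d}(1-\cos(u\cdot x))|u|^{-d-\alpha}du$ is finite because $0<\alpha<2$. As a function of $x$ it is rotation invariant and homogeneous of degree $\alpha$. Hence a positive multiple $w(u)$ of $|u|^{-d-\alpha}$ satisfies $\int(1-\cos(u\cdot x))w(u)\,du=|x|^\alpha$. This is the weight used by \citet{MJ}.

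Let $\mathcal H$ be the space of complex functions that are square integrable with respect to $w$, with the real inner product $\langle v,v'\rangle=\mathrm{Re}\int v\overline{v'}w$. Let $\Phi(x)\in\mathcal H$ be the function $u\mapsto e^{\mathrm iu\cdot x}-1$. Multiplying out gives
\begin{equation}\label{kernel}
\langle\Phi(x),\Phi(y)\rangle=|x|^\alpha+|y|^\alpha-|x-y|^\alpha.
\end{equation}
If $X$ has characteristic function $\phi_X$ and $E|X|^\alpha<\infty$, then $E\|\Phi(X)\|^2=2E|X|^\alpha$ and $E\Phi(X)=\phi_X-1$. The energy divergence $\int|\phi_X-\phi_Y|^2w$ is thus the squared distance between two means in $\mathcal H$. Different distributions have different means, since characteristic functions are continuous and $w>0$.

\subsection{Estimating a Change Point}

For adjacent blocks $I=(a,\tau]$ and $J=(\tau,\kappa]$ of sizes $n,m\ge2$, the energy statistic is
\[
\Eh=\frac{2}{nm}\sum_{i\in I,\,j\in J}|Z_i-Z_j|^\alpha-\frac{1}{n(n-1)}\sum_{i\ne j\in I}|Z_i-Z_j|^\alpha-\frac{1}{m(m-1)}\sum_{i\ne j\in J}|Z_i-Z_j|^\alpha,
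\]
and its scaled version is $\Q(a,\tau,\kappa)=\frac{nm}{n+m}\Eh$. Fix minimum cluster sizes $\nu_T\ge2$ with $\nu_T/T\to0$, and choose any
\begin{equation}\label{est}
\hat\tau_T\in\operatorname*{argmax}_{\nu_T\le\tau\le T-\nu_T}\Q(0,\tau,T).
\end{equation}
The estimator analyzed in the proofs of \citet{MJ} is the case $\nu_T=\lceil T\delta_T\rceil$, with $\delta_T\to0$ and $T\delta_T\to\infty$.

The statistic can be expressed through one function of a block. For $|I|\ge2$ let
\[
U(I)=\frac1{|I|-1}\sum_{i\ne j\in I}\langle\Phi(Z_i),\Phi(Z_j)\rangle.
\]

\begin{lem}\label{identity}
For $I$ and $J$ as above,
\[
\Q(a,\tau,\kappa)=\Big(1-\frac1{n+m}\Big)\big\{U(I)+U(J)-U(I\cup J)\big\}.
\]
\end{lem}

\begin{proof}
Substitute Equation (\ref{kernel}) into $\Eh$. The terms $|Z_i|^\alpha$ cancel, leaving
\[
nm\,\Eh=mU(I)+nU(J)-2\sum_{i\in I,\,j\in J}\langle\Phi(Z_i),\Phi(Z_j)\rangle.
\]
Twice the last sum equals $(n+m-1)U(I\cup J)-(n-1)U(I)-(m-1)U(J)$. Substitute this and divide by $n+m$.
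\end{proof}

\section{Consistency}\label{consistency}

We first find the limit of $U$, and then locate the maximizers of the limiting criterion.

\begin{asm}\label{model}
Let $k\ge1$ and $0=\gamma_0<\gamma_1<\dots<\gamma_{k+1}=1$. Let $F_0,\dots,F_k$ be distributions on $\mathbb R^d$ with finite absolute moments of order $\alpha$, such that $F_{l-1}\ne F_l$ for $1\le l\le k$. For each $T$ the observations $Z_1,\dots,Z_T$ are independent, and $Z_i\sim F_l$ for $i$ in the segment $(\lfloor T\gamma_l\rfloor,\lfloor T\gamma_{l+1}\rfloor]$.
\end{asm}

We call $\gamma_1,\dots,\gamma_k$ the change points. The observations depend on $T$. The samples for different $T$ are defined on one probability space, but their joint distribution is arbitrary.

Let $\phi_l$ be the characteristic function of $F_l$, and define the step function $\mu(s)=\phi_l-1\in\mathcal H$ for $\gamma_l<s\le\gamma_{l+1}$. Then
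\[
\Phi(Z_i)=\mu_i+\xi_i,\qquad \mu_i=\mu(i/T),
\]
in which $\xi_1,\dots,\xi_T$ are independent with mean zero. With $\sigma^2=2\max_l\int|x|^\alpha dF_l$, we have $\|\mu(s)\|\le\sigma$ and $E\|\xi_i\|^2\le\sigma^2$. For $0\le r\le s\le t\le1$, the population versions of $U$ and $\Q$ are
\[
g(r,t)=\frac1{t-r}\Big\|\int_r^t\mu\Big\|^2,\qquad G(r,s,t)=g(r,s)+g(s,t)-g(r,t),
\]
with $g(t,t)=0$. Both are continuous, since $0\le g(r,t)\le\sigma^2(t-r)$. Below, $C$ denotes constants that depend only on $k$ and $\sigma$.

\subsection{Uniform Convergence}

We use Doob's inequality, which states that $E\max_{j\le n}M_j^2\le4EM_n^2$ for a martingale or nonnegative submartingale $M$. Almost sure convergence will come from the Borel--Cantelli lemma, or from the fact that nonnegative variables with summable expectations tend to zero almost surely. Finally, since $\sum_{1\le T<v}T\le v^2$, every random variable $V\ge0$ satisfies
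\begin{equation}\label{tail}
\sum_{T\ge1}T\,P(V>\epsilon T)\le EV^2/\epsilon^2\qquad\text{for all }\epsilon>0.
\end{equation}

\begin{lem}\label{uniform}
Suppose Assumption \ref{model} holds. Almost surely, $U(I)/T-g(a/T,b/T)\to0$ uniformly over the blocks $I=(a,b]$ with $|I|\ge2$ and either $a=0$ or $b=T$.
\end{lem}

\begin{proof}
Let
\[
S(I)=\sum_{i\in I}\xi_i,\qquad D(I)=\sum_{i\ne j\in I}\langle\xi_i,\xi_j\rangle,
\]
and let $S_T^*$ be the maximum of $\|S(I)\|$ over all blocks. For any block $I=(a,b]$ of size $n\ge2$,
\[
(n-1)U(I)=\sum_{i\ne j\in I}\langle\mu_i,\mu_j\rangle+2\sum_{j\in I}\langle\mu_j,S(I)-\xi_j\rangle+D(I).
\]
Since $\mu$ has $k$ jumps, $\sum_{i\in I}\mu_i$ is within $2k\sigma$ of $T\int_{a/T}^{b/T}\mu$, and both have norm at most $n\sigma$. The first term, which equals $\|\sum_I\mu_i\|^2-\sum_I\|\mu_i\|^2$, is therefore within $Cn$ of $(n-1)Tg(a/T,b/T)$. The second term is at most $4n\sigma S_T^*$ in absolute value. Hence
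\begin{equation}\label{error}
|U(I)-Tg(a/T,b/T)|\le C+8\sigma S_T^*+2|D(I)|/|I|.
\end{equation}
We show that the last two terms are almost surely $o(T)$.

\emph{The quadratic term.} By independence, the variables $\langle\xi_i,\xi_j\rangle$ with $i<j$ have second moments at most $\sigma^4$ and are orthogonal. Thus
\begin{equation}\label{variance}
E\,D(I)^2\le2\sigma^4|I|^2.
\end{equation}
Also, $D_n=D((0,n])$ is a martingale in $n$. Let $R_T=\max_{2\le n\le T}|D_n|/n$. Applying Doob's inequality on each range $L\le n<2L$, for $L=2,4,8,\ldots\le T$, gives
\[
ER_T^2\le\sum_LL^{-2}\cdot4\cdot2\sigma^4(2L)^2\le32\sigma^4\log_2T.
\]
So $\sum_TE(R_T/T)^2<\infty$, and $R_T/T\to0$ almost surely. Reversing time gives the same conclusion for blocks that end at $T$.

\emph{The linear term.} Let $y_i=\|\xi_i\|^2/T^2$ and $Y=\sum_{i\le T}y_i$. Every $S(I)$ is a difference of two initial sums, and $\|S((0,n])\|^2=D_n+\sum_{i\le n}\|\xi_i\|^2$. Therefore
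\[
\Big(\frac{S_T^*}{2T}\Big)^2\le\frac{R_T}T+Y\le\frac{R_T}T+\max_iy_i+\Big(\sum_{i\ne j}y_iy_j\Big)^{1/2},
\]
in which the last step uses $\sum_{i\ne j}y_iy_j=\sum_iy_i(Y-y_i)\ge(Y-\max_iy_i)^2$. Now $E\sum_{i\ne j}y_iy_j\le\sigma^4/T^2$ is summable. Each $\|\xi_i\|$ has one of $k+1$ fixed distributions, so a union bound and Equation (\ref{tail}) give $\sum_TP(\max_iy_i>\epsilon^2)\le(k+1)\sigma^2/\epsilon^2$. All three terms on the right thus tend to zero almost surely.
\end{proof}

The bound on the linear term is a Hilbert space form of the law of \citet{HR}, obtained here from the bound on the quadratic term.

\subsection{Single and Multiple Change Points}\label{main}

Write $\bar\mu_{r,t}$ for the average of $\mu$ over $[r,t]$, and for fixed $r<t$ let $B(s)=\int_r^s(\mu-\bar\mu_{r,t})$. Expanding the squares in $G$ shows that, for $r<s<t$,
\begin{equation}\label{bridge}
G(r,s,t)=\frac{(s-r)(t-s)}{t-r}\,\|\bar\mu_{r,s}-\bar\mu_{s,t}\|^2=\frac{(t-r)\|B(s)\|^2}{(s-r)(t-s)}.
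\end{equation}
In particular, $f(s)=G(0,s,1)$ is $s(1-s)$ times the energy divergence between the mixtures of distributions before and after $s$. This is the population criterion of \citet{MJ}.\footnote{They assemble $f$ from pieces on the closed intervals $[\gamma_l,\gamma_{l+1}]$. Counting both pieces at a shared endpoint doubles $f$ at every change point, which by Lemma \ref{location} leaves its maximizers unchanged.}

\begin{lem}\label{location}
Suppose Assumption \ref{model} holds, and let $\lambda=\max_{r\le s\le t}G(r,s,t)$ for some $r<t$. If $(r,t)$ contains a change point, then $\lambda>0$. If $\lambda>0$, then every maximizing $s$ is a change point in $(r,t)$.
\end{lem}

\begin{proof}
If $\lambda=0$, then $B\equiv0$, so $\mu$ is constant on $(r,t)$. If $\lambda>0$, the maximizers lie in $(r,t)$, because $G$ vanishes at $s=r$ and $s=t$. The function
\[
s\mapsto(t-r)\|B(s)\|^2-\lambda(s-r)(t-s)
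\]
is nonpositive on $(r,t)$ and vanishes at each maximizer. On an open interval free of change points $B$ is affine, so this function is a quadratic with leading coefficient at least $\lambda$. It has no local maximum there.
\end{proof}

\begin{thm}\label{mainthm}
Suppose Assumption \ref{model} holds, and let $\mathscr A$ be the set of maximizers of $f$ on $[0,1]$. Then $\emptyset\ne\mathscr A\subset\{\gamma_1,\dots,\gamma_k\}$, and the estimator in Equation (\ref{est}) satisfies
\[
\operatorname{dist}(\hat\tau_T/T,\mathscr A)\stackrel{a.s.}{\longrightarrow}0\qquad\text{as }T\to\infty.
\]
\end{thm}

\begin{proof}
The first claim follows from continuity and Lemma \ref{location}. Since $f$ is bounded, Lemmas \ref{identity} and \ref{uniform} give
\[
\epsilon_T=\max_{2\le\tau\le T-2}\big|\Q(0,\tau,T)/T-f(\tau/T)\big|\stackrel{a.s.}{\longrightarrow}0.
\]
Take $\gamma\in\mathscr A$. For large $T$ the index $\lfloor T\gamma\rfloor$ is a candidate in Equation (\ref{est}), so almost surely
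\[
f(\hat\tau_T/T)\ge f(\lfloor T\gamma\rfloor/T)-2\epsilon_T\to\max f.
\]
By continuity, every limit point of the bounded sequence $\hat\tau_T/T$ lies in $\mathscr A$.
\end{proof}

The set $\mathscr A_T$ of \citet{MJ} consists of the maximizers of $f$ in $[\delta_T,1-\delta_T]$, and so equals $\mathscr A$ for large $T$. Theorem \ref{mainthm} therefore gives their Theorem 8. For $k=1$ it gives $\hat\tau_T/T\to\gamma_1$ almost surely, which is their Theorem 4.

It matters that the statistic is scaled before limits are taken. The original argument asserts uniform almost sure convergence of $\Eh$ itself, and this need not hold. Let $k=1$ and $\gamma_1=1/2$, with $F_0$ uniform on $\{0,1\}$ and $F_1$ concentrated at $0$. Draw independent samples for different $T$, and let $\nu_T\sim\log\log T$. By the second Borel--Cantelli lemma, almost surely the first $\nu_T$ observations all equal $1$ for infinitely many $T$. For these $T$, the split at $\nu_T$ has $\Eh=2(1-p)^2+o(1)$, in which $p\le1/2$ is the fraction of ones among the other observations. The population value at that split tends to $1/8$.

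\section{A Variable Right Endpoint}\label{variable}

The statement of Theorem 8 in \citet{MJ} refers to their Equation (7), which maximizes over $\kappa$ as well as $\tau$, although its limit set and its proof are those for $\kappa=T$. We now find the correct limit when $\kappa$ varies, and show by example that it can lie outside $\mathscr A$.

\subsection{Uniform Convergence over All Blocks}

\begin{lem}\label{allblocks}
Suppose Assumption \ref{model} holds. Almost surely, $\Q(a,\tau,\kappa)/T-G(a/T,\tau/T,\kappa/T)\to0$ uniformly over all triples for which $\Q$ is defined.
\end{lem}

\begin{proof}
The factor in Lemma \ref{identity} is harmless, since $0\le G(a/T,\tau/T,\kappa/T)/(\kappa-a)\le\sigma^2/T$. Equation (\ref{error}) holds for every block, and $S_T^*=o(T)$ almost surely. It remains to show that $\max_I|D(I)|/|I|=o(T)$ almost surely.

We apply Doob's inequality twice, as in \citet{Cai}. Fix a block $K=(a_0,b_0]$, and set $D((a,b])=0$ for $b\le a$. The process $b\mapsto\max_{a\ge a_0}|D((a,b])|$ is a maximum of submartingales, hence a submartingale. Moreover, $D((a,b_0])$ is a martingale as $a$ decreases. With Equation (\ref{variance}), this gives
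\[
E\max_{I\subset K}D(I)^2\le4E\max_{a\ge a_0}D((a,b_0])^2\le16\,E\,D(K)^2\le32\sigma^4|K|^2.
\]
For $L=2,4,8,\ldots\le T$ and integers $0\le p<T/L$, let $V_{L,p}$ be the maximum of $|D(I)|/L$ over blocks $I$ in the window $(pL,(p+3)L]$. Then $EV_{L,p}^2\le C$. Every block with $L\le|I|<2L$ lies in such a window, so it suffices to show that
\[
\sum_T\sum_{L,p}P(V_{L,p}>\epsilon T)<\infty\qquad\text{for all }\epsilon>0.
\]
For given $T$ and $L$, at most $3(k+1)$ windows fail to lie within a single segment. By Chebyshev's inequality these contribute at most $C\epsilon^{-2}\sum_TT^{-2}\log_2T<\infty$. There are at most $T/L$ other windows, and for them the distribution of $V_{L,p}$ depends only on $L$ and on the distribution $F_l$ of the segment. Summing first over $T$, Equation (\ref{tail}) bounds their contribution by $C\epsilon^{-2}\sum_LL^{-1}<\infty$.
\end{proof}

\subsection{Hierarchically Estimating All Change Points}

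At stage $j$ of E-Divisive, the earlier estimates $\hat\tau^{(1)},\dots,\hat\tau^{(j-1)}$ divide $(0,T]$ into $j$ clusters. The procedure maximizes $\Q(a,\tau,\kappa)$ over all clusters $(a,b]$ and all $\tau,\kappa$ with $a+\nu_T\le\tau\le\kappa-\nu_T$ and $\kappa\le b$. Denote a maximizing pair by $(\hat\tau^{(j)},\hat\kappa^{(j)})$. The first $k$ stages are defined for large $T$, since at each of them some cluster has size at least $T/k$.

\begin{thm}\label{hier}
Suppose Assumption \ref{model} holds. Almost surely, every limit point of $(\hat\tau^{(1)},\hat\kappa^{(1)})/T$ maximizes $G(0,s,t)$ over $0\le s\le t\le1$, and for each $j\le k$ every limit point of $(\hat\tau^{(1)},\dots,\hat\tau^{(j)})/T$ consists of $j$ distinct change points. In particular, the first $k$ estimates, sorted and divided by $T$, converge almost surely to $(\gamma_1,\dots,\gamma_k)$.
\end{thm}

\begin{proof}
Fix an outcome for which Lemma \ref{allblocks} holds, and use induction on $j$. Any subsequence has a further subsequence along which the earlier estimates and the maximizing triple at stage $j$, all divided by $T$, converge. Call the limiting triple $(r,s,t)$. The earlier estimates tend to $j-1<k$ distinct change points. These cut $[0,1]$ into closed cells, one of which has a change point in its interior.

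Consider the triples $r'\le s'\le t'$ that lie in one cell, with $r'$ its left endpoint. The triple $(r,s,t)$ is among them. Those with $r'<s'<t'$ are limits of rescaled candidates, and $G$ vanishes at the others. By Lemma \ref{allblocks} and continuity, $(r,s,t)$ maximizes $G$ among all these triples. For $j=1$ this is the first claim. By Lemma \ref{location} the maximum is positive. Since $s$ maximizes $G(r,\cdot,t)$, the same lemma shows that $s$ is a change point in $(r,t)$. It is interior to a cell, and so differs from the earlier limits.
\end{proof}

\subsection{An Example}

Let $k=2$, $\gamma_1=1/4$, $\gamma_2=1/2$ and $F_0=F_2$, and write $\Delta=\|\phi_0-\phi_1\|^2>0$. Equation (\ref{bridge}) gives $f(1/4)=\Delta/48$ and $f(1/2)=\Delta/16$, so $\mathscr A=\{1/2\}$. However,
\[
G(0,1/4,1/2)=\frac\Delta8,\qquad G(0,1/2,t)=\frac{t-1/2}{8t}\,\Delta\le\frac{\Delta}{16}.
\]
By Theorem \ref{hier}, $\hat\tau^{(1)}/T\to1/4$ almost surely. Convergence to $\mathscr A$ must therefore be read with $\kappa=T$, as in Theorem \ref{mainthm}.

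\section{Conclusion}\label{conclusion}

We have derived the strong consistency of the E-Divisive location estimate from an algebraic identity, a martingale bound and a property of quadratics. The proof requires only independence within each sample and the original moment condition. It also covers the fixed minimum cluster sizes used in practice.

A second use of Doob's inequality extends the argument to the variable endpoint and to the first $k$ stages of the hierarchical procedure. Like the original theorem, these results concern locations. They make no claim about the permutation test that decides when to stop splitting.

\end{document}
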